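# Step Size Conditions for Local and Global Convergence of a Primal-Dual Iteration for the Geometric Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keeling and Kunisch proved that their primal-dual iteration for the geometric median is locally stable when the data are not colinear, the median is not a data point and the step size $\tau$ is sufficiently large. For the same data, local stability is proved here for every $\tau>0$, with an explicit rate. Convergence from every primal starting point, with dual starting vectors in the unit ball, is proved whenever some median has distance at least $100/\tau$ from the data. The constant depends neither on the dimension nor on the number of points. Planar examples show that such a condition cannot be dropped, and that a median at a data point can be unstable for all large $\tau$. If the primal step uses the updated dual variables, global linear convergence for large $\tau$ is recovered at data points which satisfy the optimality condition strictly.

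**Keywords:** geometric median, primal-dual iteration, global convergence, convergence rate, periodic orbits

## 1 Introduction

The subject of this work is the iterative computation of the *geometric median*, the robust average which minimizes the sum of Euclidean distances to given data points. The classical method is that of Weiszfeld [15]. It converges provided that no iterate meets a data point [9], and it can be safeguarded against this event [14]. Its local rates are determined in [7]. See [1] for a survey and an accelerated variant, and [3] and [4] for other globally convergent methods.

Keeling and Kunisch [8] proposed a primal-dual iteration with a single step size $\tau$, whose dual step resembles that of [2]. It is defined at data points without any safeguard, and it outperformed the method of [3] in their experiments. Theorem 1 of [8] asserts local asymptotic stability if the data are not colinear, the median is not a data point and $\tau$ exceeds an unspecified threshold. To the author's knowledge, this has remained the only convergence result for the iteration. The later work [11] discusses [8] but analyzes a different algorithm. On computational grounds, Remark 1 of [8] suggests convergence for all $\tau>0$, also to medians at data points. The purpose here is to strengthen the theorem and to test this suggestion.

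The iteration appears in [8] in two forms. In the defining equations (3.6)–(3.7) there, the primal step uses the old dual variables. In equation (6.23) there, it uses the new ones. These are called the *parallel* and the *sequential* form, respectively. Convergence is called *global* if it holds for every primal starting point and all dual starting vectors in the unit ball.

For both forms, the restriction on $\tau$ is first removed from the local theorem, with the assumptions on the data unchanged. For suitable $\tau$ the resulting rate is strictly better than that of Weiszfeld's method. The principal result is that both forms converge globally whenever some median has distance at least $100/\tau$ from every data point. For a median at a data point the two forms differ. If the optimality condition holds strictly, the sequential form converges globally for large $\tau$. The parallel form, however, has an unstable fixed point and a periodic orbit for a certain triangle and all large $\tau$. Thus, the suggestion in [8] is false in general.

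The iteration is summarized in Section 2. Local and global convergence are proved in Sections 3 and 4. Medians at data points are treated in Section 5, and the counterexamples are constructed in Section 6. Remaining questions are listed in Section 7.

## 2 Summary of the Primal-Dual Approach

Let data $y_1,\dots,y_n\in\mathbb R^m$ be given, let $|\cdot|$ be the Euclidean norm, and set $M(\mu)=\sum_j|\mu-y_j|$. By convexity, $\mu^\star$ minimizes $M$ exactly when there is $D^\star=(u_1,\dots,u_n)$ with

$$\mu^\star-y_j=b_ju_j,\qquad b_j=|\mu^\star-y_j|,\qquad |u_j|\le1,\qquad \sum_j u_j=0. \tag{2.1}$$

The minimizer is unique if the data are not colinear [8, Lemma 2]. Otherwise all minimizers lie on a line containing the data.

A state of the iteration consists of $\mu\in\mathbb R^m$ and $D=(d_1,\dots,d_n)\in\mathbb R^{m\times n}$. With

$$r_j=|\mu-y_j|,\qquad w_j=\frac1{1+\tau r_j},\qquad W=\sum_jw_j,\qquad \omega_j=\frac{w_j}W,$$

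the next state is

$$d_j^+=w_j\big(d_j+\tau(\mu-y_j)\big),\qquad \mu^+=\sum_j\omega_j\Big(y_j-\frac{\tilde d_j}\tau\Big),\qquad \tilde d_j=(1-\theta)d_j+\theta d_j^+. \tag{2.2}$$

Here $\theta=0$ gives the parallel form and $\theta=1$ the sequential form. Iterates are indexed by $l$. A state is *admissible* if $|d_j|\le1$ for all $j$, and this property is preserved by (2.2). The equations $d_j^+=d_j$ are equivalent to $\mu-y_j=r_jd_j$, and they imply $\mu^+-\mu=-\sum_jd_j/(\tau W)$. Hence the admissible fixed points are exactly the solutions of (2.1).

Replacing $y_j$ and $\mu$ by $\tau y_j$ and $\tau\mu$ reduces (2.2) to the case $\tau=1$. *Lemmas and proofs use these scaled variables, while theorems and remarks use the original ones.*

**Lemma 1** *Let (2.1) hold, and set $e=\mu-\mu^\star$, $s_j=r_j-b_j$, $\delta_j=d_j-u_j$ and $\tilde\delta_j=\tilde d_j-u_j$. Then $|s_j|\le|e|$ and*

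$$\delta_j^+=w_j(\delta_j+e-s_ju_j),\qquad e^+=\sum_j\omega_jv_j,\qquad v_j=s_ju_j-\tilde\delta_j. \tag{2.3}$$

*Proof:* The bound is the triangle inequality. The first identity follows from $\mu-y_j=e+b_ju_j$. By (2.2),

$$e^+=-\sum_j\omega_j\big((1+b_j)u_j+\tilde\delta_j\big).$$

Adding $\sum_j\omega_j(1+r_j)u_j=W^{-1}\sum_ju_j=0$ gives the second identity. ∎

## 3 Local Convergence of the Iterative Scheme for All Step Sizes

Suppose that the data are not colinear and that $b=\min_jb_j>0$. With $P_j=I-u_ju_j^{\rm T}$, the Hessian of $M$ at $\mu^\star$ is $H=\sum_jP_j/b_j$. Its smallest eigenvalue $\lambda$ is positive, since the $u_j$ are not all parallel.

**Theorem 1** *Suppose that the data are not colinear and that $\mu^\star$ is not a data point. For both forms of (2.2) and every $\tau>0$, the spectral radius $\rho(\tau)$ of the Jacobian at $(D^\star,\mu^\star)$ satisfies*

$$\rho(\tau)\le\max\left\{\frac1{\sqrt{1+\tau b}},\ 1-\frac{\lambda}{\sum_j(b_j+1/\tau)^{-1}}\right\}<1. \tag{3.1}$$

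*Thus, the fixed point is locally asymptotically stable, and orbits converging to it satisfy $\limsup_l|\mu_l-\mu^\star|^{1/l}\le\rho(\tau)$.*

*Proof:* Evaluate the weights at the fixed point and set $\bar w=\max_jw_j=1/(1+b)$. Since $s_j=u_j^{\rm T}e+O(|e|^2)$, the linearization of (2.3) is

$$\delta_j^+=w_j(\delta_j+P_je),\qquad We^+=\sum_jw_j\big((I-P_j)e-\tilde\delta_j\big).$$

Let $\xi$ be an eigenvalue. It suffices to consider $\xi\notin[0,\bar w]$. An eigenvector then satisfies $\delta_j=w_jP_je/(\xi-w_j)$, so its component $e\in\mathbb C^m$ may be normalized by $|e|=1$. Set

$$p_j=e^*P_je\in[0,1],\qquad c_j=1-\theta+\theta w_j>0.$$

Multiplying the equation for $e^+$ by $e^*$ gives

$$\varphi(\xi):=(\xi-1)W+\sum_jp_jw_j\left[1+\theta w_j+\frac{w_jc_j}{\xi-w_j}\right]=0. \tag{3.2}$$

Suppose first that $\xi$ is not real, and set $A_j=p_jw_j^2c_j/|\xi-w_j|^2$. The imaginary part of (3.2) gives $\sum_jA_j=W$. Moreover,

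$$-\frac{\varphi(0)}\xi=\frac{\varphi(\xi)-\varphi(0)}\xi=W+\sum_j\frac{p_jw_jc_j}{\xi-w_j},\qquad -\varphi(0)=W-\theta\sum_jp_jw_j\le W.$$

Taking imaginary parts again gives $-\varphi(0)/|\xi|^2=\sum_jA_j/w_j\ge W/\bar w$. Hence $|\xi|^2\le\bar w$.

If $\xi=-t<0$, the bracket in (3.2) equals $1+w_j(\theta t+\theta-1)/(t+w_j)<1+t$. Then $\varphi(\xi)<0$, so this case does not occur.

Finally, let $\xi>\bar w$. The brackets are positive and some $p_j$ is positive, so $\xi<1$. Each bracket decreases in $\xi$ and equals $1/(1-w_j)$ at $\xi=1$. Therefore,

$$(1-\xi)W\ge\sum_j\frac{p_jw_j}{1-w_j}=\sum_j\frac{p_j}{b_j}\ge\lambda.$$

Undoing the scaling gives (3.1). The remaining claims follow from the standard linearization theorem [12, Section 10.1]. ∎

**Remark 1** *The Jacobian of Weiszfeld's map at $\mu^\star$ is $I-H/\sum_jb_j^{-1}$, with spectral radius $q=1-\lambda/\sum_jb_j^{-1}\in(0,1)$; see [7]. By (3.1), $\rho(\tau)<q$ whenever $\tau b>q^{-2}-1$.*

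*The gain can be substantial. Set $\chi=\lambda b/n\le1$ and $\tau=2\sqrt\chi/b$. The entries in (3.1) are then at most $1-\frac25\sqrt\chi$ and $1-\frac12\sqrt\chi$, respectively. Since $\chi\ge(1-q)b/\max_jb_j$,*

$$\rho(\tau)\le1-\frac25\sqrt{(1-q)\,\frac{\min_jb_j}{\max_jb_j}}.$$

*For comparable distances $b_j$, this is the local square root acceleration familiar from the heavy ball method [13].*

## 4 Global Convergence of the Iterative Scheme

The weights in (2.2) can change abruptly near data points. The estimates below are therefore made uniform in $j$, so that they survive averaging with arbitrary weights.

Throughout this section the iterates are admissible and, in scaled variables, $b=\min_jb_j\ge100$. Define

$$L(e)=\max\{b,|e|\},\qquad \Gamma_j=\{tu_j:t\ge-2\},\qquad \psi_j(e)=\frac{\operatorname{dist}(e,\Gamma_j)}{L(e)},\qquad K=\frac94.$$

For $r_j>0$, also set $\alpha_j=|(\mu-y_j)/r_j-u_j|$. The index $j$ is omitted in the proofs of the lemmas.

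**Lemma 2** *The functions $\psi_j$ have the following properties.*

1. *$\psi_j(e)\le\psi_j(e')+|e-e'|/L(e)$ for all $e,e'\in\mathbb R^m$.*
2. *If $r_j>0$, then $\alpha_j\le K\psi_j(e)$.*
3. *If $r_j\le8$, then $2\le K\psi_j(e)$.*

*Proof:* Let $te'$, with $t\in[0,1]$, be the projection of $e'$ onto the ball of radius $|e|$ about $0$. Then $|e-te'|\le|e-e'|$ and $tL(e')\le L(e)$. Since $\Gamma$ is convex and contains $0$,

$$\operatorname{dist}(e,\Gamma)\le|e-e'|+t\operatorname{dist}(e',\Gamma)\le|e-e'|+L(e)\psi(e').$$

This proves the first claim.

For the second claim, use the inequality of Dunkl and Williams [6],

$$\left|\frac z{|z|}-\frac{z'}{|z'|}\right|\le\frac{2|z-z'|}{|z|+|z'|},\qquad z,z'\in\mathbb R^m\setminus\{0\}.$$

Take $z=e+b_ju$ and $z'=(b_j+t)u$, where $tu$ is the point of $\Gamma$ nearest to $e$. Then $|z-z'|=\operatorname{dist}(e,\Gamma)$ and

$$|z|+|z'|\ge r+b_j-2\ge L(e)-2\ge0.98L(e).$$

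Hence $\alpha\le2\psi(e)/0.98\le K\psi(e)$.

If $r\le8$, then $u^{\rm T}e\le8-b_j<-2$. The nearest point of $\Gamma$ is therefore $-2u$, and $|e|\ge b-8$. It follows that $\psi(e)\ge(|e|-2)/L(e)\ge0.9$, which proves the third claim. ∎

The dual errors are measured by $\sigma_j=(2-2u_j^{\rm T}d_j)^{1/2}$, and $\tilde\sigma_j$ is defined in the same way from $\tilde d_j$. Admissibility gives

$$|\delta_j|\le\sigma_j\le2,\qquad \sigma_j^2=-2u_j^{\rm T}\delta_j. \tag{4.1}$$

Their dependence on earlier steps is controlled by one scalar sequence,

$$\beta_0=2,\qquad \beta_{l+1}=\frac{\beta_l}3+\frac{K|h_l|}{L(e_l)},\qquad h_l=\mu_{l+1}-\mu_l. \tag{4.2}$$

**Lemma 3** *At every step and for every $j$,*

$$\sigma_j\le K\psi_j(e)+\beta,\qquad \sigma_j^+\le K\psi_j(e)+\beta/3. \tag{4.3}$$

*In particular, $\tilde\sigma_j\le K\psi_j(e)+\beta$ for both forms.*

*Proof:* The first bound holds initially because $\beta_0=2$. Suppose that it holds at a given step. If $r\le8$, the second bound follows from $\sigma^+\le2$ and Lemma 2. If $r>8$, then (2.2), Lemma 2 and the triangle inequality in $\mathbb R^2$ give

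$$\sigma^+=\left(\frac{\sigma^2+r\alpha^2}{1+r}\right)^{1/2}\le K\psi(e)+\frac\beta{\sqrt{1+r}}\le K\psi(e)+\frac\beta3.$$

By (4.2) and the first claim of Lemma 2, $K\psi(e)+\beta/3\le K\psi(e^+)+\beta^+$. This completes the induction. ∎

**Lemma 4** *At every step, with $L=L(e)$,*

$$|e^+|^2+\frac b{5L}|h|^2\le|e|^2+1.36\,L\beta^2. \tag{4.4}$$

*Proof:* Set $z=\mu-y_j$ and $f=e-su=z-ru$. Expanding squares gives

$$|f|^2=2r(r-u^{\rm T}z),\qquad |e|^2-s^2=2b_j(r-u^{\rm T}z).$$

Since $r/b_j\le1+|e|/b\le2L/b$, it follows that $s^2\le|e|^2-b|f|^2/(2L)$. By (4.1), the vector $v=su-\tilde\delta$ satisfies

$$|v|^2\le s^2+(s+1)\tilde\sigma^2,\qquad |v-e|^2=|f+\tilde\delta|^2\le\tfrac54|f|^2+5\tilde\sigma^2.$$

Combining these estimates with $b\le L$ yields

$$|v|^2+\frac b{5L}|v-e|^2\le|e|^2-\frac b{4L}|f|^2+(s+2)\tilde\sigma^2. \tag{4.5}$$

If $s\le-2$, the right side is at most $|e|^2$. Otherwise $su\in\Gamma$, so that $\psi(e)\le|f|/L$. Also $s+2\le1.02L$. Lemma 3 then gives

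$$(s+2)\tilde\sigma^2\le1.02L\left(\frac{4K^2|f|^2}{L^2}+\frac43\beta^2\right)\le\frac{21}L|f|^2+1.36L\beta^2.$$

Since $b/4\ge25$, the right side of (4.5) is at most $|e|^2+1.36L\beta^2$ in both cases. The left side is a convex function of $v$, and $e^+$ is a convex combination of the $v_j$ by (2.3). This proves (4.4). ∎

**Theorem 2** *Suppose that $M$ has a minimizer $\mu^\star$ with*

$$\tau\min_j|\mu^\star-y_j|\ge100. \tag{4.6}$$

*Then, for both forms of (2.2) and every admissible starting state, $\mu_l$ converges to a minimizer of $M$. If the data are not colinear, then $(D_l,\mu_l)\to(D^\star,\mu^\star)$ and, with $q$ as in Remark 1,*

$$\limsup_l|\mu_l-\mu^\star|^{1/l}\le\rho(\tau)<\max\{1/10,\,q\}.$$

*Proof:* Define

$$N(e)=\min_{t\ge b}\left(t+\frac{|e|^2}t\right),\qquad V_l=N(e_l)+2.4\,\beta_l^2.$$

The minimum is attained at $t=L(e)$. Furthermore, $N$ is a continuous, strictly increasing function of $|e|$, and $N(e)\ge2|e|$. Using $t=L=L(e)$ as a trial value for $N(e^+)$, Lemma 4 gives

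$$N(e^+)\le N(e)-20\frac{|h|^2}{L^2}+1.36\beta^2.$$

By (4.2) and convexity, $(\beta^+)^2\le\frac13\beta^2+\frac32K^2|h|^2/L^2$. Hence

$$V_{l+1}\le V_l-0.24\,\beta_l^2-1.775\,\frac{|h_l|^2}{L(e_l)^2}.$$

Thus, $e_l$ is bounded, $\beta_l\to0$ and $h_l\to0$. Since $V_l$ converges, so does $|e_l|$.

Let $(\bar D,\bar\mu)$ be a limit point of the iterates. The map (2.2) is continuous and $h_l\to0$, so the orbit starting at $(\bar D,\bar\mu)$ has the constant primal component $\bar\mu$. Along that orbit, $d_j$ tends to $(\bar\mu-y_j)/|\bar\mu-y_j|$ if $\bar\mu\ne y_j$, and it is constant otherwise. The orbit therefore tends to an admissible fixed point, and $\bar\mu$ minimizes $M$.

All minimizers lie on one line through $\mu^\star$, and $|e_l|$ converges. Hence $\mu_l$ has at most two limit points. As $h_l\to0$, it converges. If the data are not colinear, the limit is $\mu^\star$, and (4.3) gives $D_l\to D^\star$. The rate follows from Theorem 1. ∎

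**Remark 2** *Theorem 2 includes colinear data whose medians form a segment of length at least $200/\tau$. In this case $\mu^\star$ is taken to be the midpoint.*

## 5 Convergence of the Sequential Form to a Data Point

Suppose now that $J=\{j:y_j=\mu^\star\}$ has $k\ge1$ elements. Condition (2.1) is then equivalent to

$$\nu:=|p|\le1,\qquad p=-\frac1k\sum_{j\notin J}\frac{\mu^\star-y_j}{|\mu^\star-y_j|}, \tag{5.1}$$

and one may take $u_j=p$ for $j\in J$. The first step is a perturbed counterpart of an inequality for Weiszfeld's method in [1].

**Lemma 5** *For any data, any minimizer $\mu^\star$, any admissible state and both forms of (2.2),*

$$M(\mu^+)-M(\mu^\star)\le2n+\frac W2\big(|e|^2-|e^+|^2\big). \tag{5.2}$$

*Proof:* Set $h=\mu^+-\mu$, $z_j=\mu-y_j$ and $g_j=w_j(z_j+\tilde d_j)$. Then $|g_j|\le1$ and $\sum_jg_j=-Wh$. Omitting $j$,

$$|z+h|\le1+|z+\tilde d+h|\le1+\frac w2|z+\tilde d+h|^2+\frac1{2w}.$$

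Expanding the square and using $1/w=1+|z|$ gives

$$|z+h|-g^{\rm T}(z+h)\le1+\frac w2\big(|h|^2+|\tilde d|^2+1+2|z|\big)\le2+\frac w2|h|^2.$$

Moreover, $\sum_jg_j^{\rm T}(z_j+h)\le M(\mu^\star)-Wh^{\rm T}e^+$. Summation and the identity $|h|^2-2h^{\rm T}e^+=|e|^2-|e^+|^2$ give (5.2). ∎

**Theorem 3** *Suppose that $\mu^\star$ is a data point and that $\nu<1$ in (5.1). There is a number $\tau_0$, depending only on the data, such that for $\tau\ge\tau_0$ the sequential form satisfies $\limsup_l|\mu_l-\mu^\star|^{1/l}<1$ from every admissible starting state.*

*Proof:* Bounding the terms with $j\notin J$ below by their linearizations gives

$$M(\mu)-M(\mu^\star)\ge k|e|-kp^{\rm T}e\ge k(1-\nu)|e|.$$

Set $R=3n/(k(1-\nu))$, which does not depend on $\tau$. By (5.2) and $W\le n$, the inequality $|e^+|\ge R$ implies $|e^+|^2\le|e|^2-2$. Thus, every orbit enters the ball $|e|\le R$ and remains there.

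In this ball $W\ge1/(1+R)$. For $j\notin J$ the scaled distances $b_j$ are proportional to $\tau$, so $w_j$ and $\omega_j$ are $O(1/\tau)$. Here and below, constants depend only on the original data. Define

$$\delta=\frac1k\sum_{j\in J}\delta_j,\qquad a=\delta+e,\qquad X=|a|+|e|+\sum_{j\notin J}|\delta_j|.$$

With $w=1/(1+|e|)$, Lemma 1 gives $\delta^+=w(a-|e|p)$ and $e^+=|e|p-\delta^+ +O(X/\tau)$. Consequently,

$$(a^+,e^+)=T_w(a,e)+O(X/\tau),\qquad \delta_j^+=O(X/\tau)\quad(j\notin J), \tag{5.3}$$

where

$$T_w(a,e)=\big(|e|p,\ |e|p-w(a-|e|p)\big).$$

Consider the function $Q(a,e)=\big|a-|e|p\big|^2+\nu(1-\nu)|e|^2$. Let $(a',e')=T_w(a,e)$ for any $w\in[0,1]$. Then $|e'|=\nu|e|+t$ with $|t|\le\big|a-|e|p\big|$. Therefore,

$$Q(a',e')=\nu^2\big((1-\nu)|e|-t\big)^2+\nu(1-\nu)\big(\nu|e|+t\big)^2=\nu\big(t^2+\nu(1-\nu)|e|^2\big)\le\nu Q(a,e).$$

If $\nu>0$, then $Q^{1/2}$ is bounded above and below by positive multiples of $|a|+|e|$. If $\nu=0$, every composition of two maps $T_w$ vanishes. In either case there is an integer $i$ such that every composition of $i$ such maps multiplies $|a|+|e|$ by at most $1/4$.

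The maps $T_w$ are Lipschitz, uniformly in $w\in[0,1]$. Comparing $i$ steps of (5.3) with the composition using the same values of $w$ gives

$$X_{l+i}\le\big(\tfrac14+O(1/\tau)\big)X_l.$$

For sufficiently large $\tau$ the factor is at most $1/2$. ∎

**Remark 3** *If all minimizers are data points, the minimizer is unique by convexity. Theorems 2 and 3 thus give global convergence of the sequential form, for all large $\tau$, on every data set except possibly those whose unique median is a data point with $\nu=1$. For all data, all $\tau>0$ and both forms, (5.2) implies that admissible orbits satisfy $\liminf_lM(\mu_l)\le\min M+2n/\tau$.*

## 6 Failure of Convergence for the Parallel Form

Fix $\nu=14/25$. For the data in Theorem 4 below, the parallel form is approximated by the planar map

$$\Psi(d,t)=\left(\frac{d+t}{1+|t|},\ \nu(1+|t|)-d\right).$$

In the coordinates $z=(t+d-\nu,\,t)$, it has the form $Tz+O(|z|^2)$ as $z\to0$, where

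$$T(t_{l-1},t_l)=(t_l,t_{l+1}),\qquad t_{l+1}=t_l+\nu|t_l|-t_{l-1}. \tag{6.1}$$

This recurrence belongs to a family studied by Lagarias and Rains, who describe the possibility of expanding periodic rays [10, Theorem 2.4]. The facts needed here are verified directly.

**Lemma 6** *The map $T^7$ has no nonzero fixed point. There are $z=(t_{-1},t_0)$ and $\gamma>1$ such that $T^7z=\gamma z$, $t_0,\dots,t_3>0$ and $t_4,t_5,t_6<0$.*

*Proof:* Let $t_{-1}=-a\le0$ and $t_0=1$. Coefficients below are rounded to five decimals, which affects none of the inequalities. First,

$$t_1=1.56+a,\quad t_2=1.4336+1.56a,\quad t_3=0.67642+1.4336a,\quad t_4=-0.37839+0.67642a.$$

If $t_4>0$, then

$$t_5=-1.26671-0.37839a,\quad t_6=-0.17896-0.84291a,\quad t_7=1.18796+0.00751a. \tag{6.2}$$

If $t_4\le0$, then

$$t_5=-0.84291-1.13598a,\quad t_6=0.00751-1.17625a,\quad t_7=0.84621+0.61843a, \tag{6.3}$$

where the last formula requires $t_6\le0$.

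A nonzero solution of period seven satisfies $\sum_lt_l=\nu\sum_l|t_l|$ over a period, so it takes both signs. After shifting and scaling, it has the above form with $t_6=-a$ and $t_7=1$. In (6.2), however, $t_7>1$. In (6.3), the equation $t_6=-a$ forces $a<0.05$, and then $t_7<0.9$. This proves the first claim.

For $a\in[0.5,0.55]$, the signs are as stated and (6.3) applies. The quantity

$$t_6+at_7=0.00751-0.33003a+0.61843a^2$$

is below $-0.002$ at $a=0.5$ and above $0.01$ at $a=0.55$. At a zero between these values, $(t_6,t_7)=\gamma(-a,1)$ with $\gamma=t_7>1.15$. ∎

Standard properties of the Brouwer degree are used next; see [5, Chapter 1].

**Lemma 7** *There is a bounded open set $\Omega\subset\mathbb R^2$ whose closure contains no fixed point of $\Psi$ and for which $\deg(I-\Psi^7,\Omega,0)\ge1$.*

*Proof:* Identify the $z$-plane with $\mathbb C$. By Lemma 6, the degree of $I-T^7$ on a disc about $0$ is defined. It equals one plus the winding number about the point $1$ of the curve $g(z)=T^7z/z$, $|z|=1$.

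This curve meets $(1,\infty)$ exactly where $T^7z=\gamma z$ with $\gamma>1$. The map $T^7$ is linear with determinant one on each of finitely many sectors. Hence there are finitely many such points, and at each of them the one-sided derivatives of $\arg g$ with respect to $\arg z$ equal $\gamma^{-2}-1<0$. All crossings are therefore clockwise, and Lemma 6 supplies at least one. Thus, the degree is at most zero.

Since $T$ is Lipschitz and positively homogeneous, $\Psi^7=T^7+O(|z|^2)$, and $|T^7z-z|/|z|$ is bounded below by a positive constant. It follows that $\deg(I-\Psi^7,U,0)\le0$ for a small neighborhood $U$ of $(d,t)=(\nu,0)$.

Now set $\Omega_0=(-2,2)\times(-6,6)$. On its closure, $|d^+|\le2$ and $|t^+|\le7\nu+2<6$. Equality $|d^+|=2$ requires $|d|=2$ and $t=0$, in which case $t^+\ne0$. Hence $\Psi^2$, and also $\Psi^7$, maps $\overline{\Omega}_0$ into $\Omega_0$. This gives $\deg(I-\Psi^7,\Omega_0,0)=1$, so the degree on $\Omega=\Omega_0\setminus\overline U$ is at least one.

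Finally, a fixed point of $\Psi$ with $t\ne0$ would satisfy $d=\operatorname{sign}t$ and $t+\operatorname{sign}t=\nu(1+|t|)$. This is impossible, so $(\nu,0)$ is the only fixed point. ∎

**Theorem 4** *There are $\tau_1,\varepsilon_1>0$ such that the following holds for the parallel form and every $\tau\ge\tau_1$.*

1. *For the data $(0,0)$, $(7,\pm24)$, whose median is $(0,0)$, the fixed point $(D^\star,\mu^\star)$ is unstable. There is also an admissible orbit on which $\mu_l$ has minimal period seven.*
2. *For the data $(0,\pm\varepsilon)$, $(14,\pm\sqrt{429})$ with $0<\tau\varepsilon\le\varepsilon_1$, whose median is not a data point, there is an admissible orbit on which $\mu_l$ has minimal period seven.*

*Proof:* In the first case, (5.1) holds at the origin with $\nu=14/25$. In the second case, the median is the intersection of the diagonals, where the vectors $u_j$ cancel in pairs.

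Each data set has $k$ near points and two far points $(c,\pm\sqrt{625-c^2})$, where $(k,c)=(1,7)$ or $(2,14)$. Set $\varepsilon=0$ in the first case. The iteration preserves mirror symmetry in the first axis. For a symmetric state, write the scaled primal variable as $(t,0)$, and let $d$ and $d'$ be the first components of the near and far dual vectors. These variables obey a closed system,

$$\Phi:\quad d^+=w(d+t),\qquad t^+=\frac{2w'(\tau c-d')-kwd}{kw+2w'},\qquad d'^+=w'(d'+t-\tau c), \tag{6.4}$$

where

$$w=\frac1{1+\sqrt{t^2+\tau^2\varepsilon^2}},\qquad w'=\frac1{1+\sqrt{t^2-2\tau ct+625\tau^2}}.$$

Note that $2c/(25k)=\nu$. As $\tau\to\infty$ and $\tau\varepsilon\to0$, the map $\Phi$ therefore converges to $(\Psi(d,t),-c/25)$, uniformly on bounded sets. The seventh iterates converge likewise.

By Lemma 7, the product formula and the stability of the degree, $\Phi^7$ has a fixed point in $\Omega\times(-2,2)$ when $\tau$ is large and $\tau\varepsilon$ is small. By compactness, $\Phi$ itself then has no fixed point in that set. If $t_l$ were constant on the resulting orbit, $d$ and $d'$ would follow fixed increasing affine maps, whose periodic points are fixed. Hence $t_l$ is nonconstant and has minimal period seven.

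Prescribe this sequence $\mu_l=(t_l,0)$ in the dual equations of (2.2). Over one period, each dual vector undergoes an affine contraction which preserves the unit ball. It therefore has a unique periodic solution, which lies in that ball. By uniqueness, these solutions are mirror symmetric, and their first components are those already found. Together with $\mu_l$, they form the required admissible orbit.

It remains to prove instability for the triangle. The fixed point of $\Phi$ is $(\nu,0,-7/25)$. Replacing $|t|$ by $\pm t$ in $w$ gives maps $\Phi_\pm$ which are smooth near this point and agree with $\Phi$ where $\pm t\ge0$. As $\tau\to\infty$, the functions $w'$ and $\tau w'-1/25$ tend to zero together with their derivatives in $t$. The Jacobian of $F=\Phi_-^3\circ\Phi_+^4$ thus tends to a matrix with eigenvalues $\gamma$, $1/\gamma$ and $0$, whose eigenvector for $\gamma$ corresponds to that of Lemma 6.

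For large $\tau$, this Jacobian has one eigenvalue $\gamma_\tau>1$ and two inside the unit circle. Its unstable eigenvector $v$ generates the strict sign pattern of Lemma 6 in the linearized steps. Write deviations from the fixed point as $x_1v+x_2$, where $x_2$ lies in the stable subspace, equipped with a norm in which the Jacobian contracts. Consider the cone $\|x_2\|\le\eta x_1$, and fix $\gamma'\in(1,\gamma_\tau)$. For small $\eta>0$ and sufficiently small deviations in this cone, the sign pattern persists, so that $\Phi^7=F$. The image under $F$ satisfies

$$x_1^+\ge\gamma'x_1,\qquad \|x_2^+\|\le\eta x_1+O(x_1^2)\le\eta x_1^+.$$

Thus, arbitrarily small nonzero deviations in the cone grow until they leave a fixed neighborhood. They correspond to admissible states near $(D^\star,\mu^\star)$ when the far dual vectors are completed to unit length. ∎

**Remark 4** *In the second example, $\min_j|\mu^\star-y_j|\ge\varepsilon$ for small $\varepsilon$. Choosing $\varepsilon=\varepsilon_1/\tau$ shows that, for the parallel form, the constant $100$ in (4.6) cannot be replaced by $\varepsilon_1$. Condition (4.6) is therefore sharp up to an absolute constant among conditions of this type.*

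## 7 Conclusion

For noncolinear data whose median is not a data point, the local theorem of [8] has been extended to every step size and supplied with an explicit rate. Global convergence has been proved under the single condition (4.6), which is independent of $m$ and $n$. For the parallel form, such a condition cannot be omitted, and local stability can fail at a data point however large the step size is chosen. The sequential form converges globally for large step sizes also at data points which satisfy the optimality condition strictly.

The best constant in (4.6) has not been determined, and the periodic orbits are not claimed to be attracting. For the sequential form, the case $\nu=1$ and global convergence for all $\tau>0$ remain open.
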